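# Beyond Annealing: Quartic and Super-Quadratic Quantum Speedups for Partition Functions of Nearly Gaussian and Well-Conditioned Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the query complexity of estimating $Z=\int_{\mathbb R^d}e^{-f(x)}dx$ to constant relative error when the Hessian of $f$ is everywhere within $\delta<1$ of the identity. No higher derivative is assumed bounded. For $d^{-1/2}\le\delta\le c\,d^{-1/3}$, we give a quantum algorithm that uses $\tilde O((\delta^2d)^{1/4})$ evaluation and gradient queries. Classical algorithms need $\Omega(\delta^2d^{1-\nu})$ queries for every $\nu>0$, so the speedup in this nearly Gaussian regime is quartic up to a factor $d^{\nu}$. For every fixed $\delta<1$, that is, for every fixed condition number, we use $O(d^{22/45+\nu})$ queries. This is polynomially fewer than the $\sqrt d$ stages of an annealing schedule. Function evaluations are essential: with gradients alone, quantum algorithms need $\Omega(\sqrt{\delta d})$ queries. The main tool is a quantum algorithm for Gaussian integration in which a harmonic oscillator cancels the fluctuations of the integrand and leaves its mean as a phase. We do not prove that our upper bounds are optimal.

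## 1 Introduction

The partition function of a Gibbs distribution gives the free energy of a physical system and the evidence of a Bayesian model. It is usually estimated by annealing. One connects a Gaussian to the target through about $\sqrt d$ overlapping distributions and multiplies the ratios of their normalizing constants.

Quantum algorithms follow the same plan. Childs, Li, Liu, Wang and Zhang [2] accelerate it for strongly logconcave targets. Ozgul, Li, Mahdavi and Wang [1] consider non-logconcave targets, and also give algorithms that avoid function evaluations. Recent classical samplers [6, 7] need only $d^{\nu}$ queries per sample, for any $\nu>0$. What remains is the factor $\sqrt d$. It is both the length of the schedule and the standard deviation of the energy. It is also exactly a quadratic improvement on the classical lower bound $d^{1-o(1)}$ of Ge, Lee and Lu [3].

Two questions about the framework of [1] therefore stand out. Is the length of the schedule a barrier for quantum algorithms? Is anything lost by giving up the evaluation oracle? For well-conditioned targets we show that the barrier can be broken, and that breaking it requires evaluations.

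There are two obstacles. First, applying $e^{i\lambda Y}$ to a Gaussian state records $\lambda\,\mathbb EY$ as a phase, but it displaces the state once $\lambda$ exceeds the reciprocal of the standard deviation of $Y$. We spread this phase over many small kicks separated by oscillator evolution, so that the displacements cancel while the phases add. Second, $\log Z$ is not given as the Gaussian mean of a function with Lipschitz gradient. We write it as one, using the expected minimum of a random convex problem on a two-dimensional torus.

**Problem formulation.** The goal is to output $\tilde Z\in[(1-\epsilon)Z,(1+\epsilon)Z]$ with probability at least $3/4$.

**Assumption 1.** $f\in C^2(\mathbb R^d)$, $\nabla f(0)=0$, and $\|\nabla^2f(x)-I\|\le\delta$ for all $x$, where $\delta\in(0,1)$ is known.

After rescaling, this is the class of strongly convex, smooth potentials with known minimizer and condition number $(1+\delta)/(1-\delta)$, as studied in [2, 3].

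**Oracle model.** We use the oracles of [1] and their inverses:
$$\mathcal O_f|x\rangle|0\rangle=|x\rangle|f(x)\rangle,\qquad \mathcal O_{\nabla f}|x\rangle|0\rangle=|x\rangle|\nabla f(x)\rangle .$$
As in [1, 2], registers are described in continuous space. We count only queries.

**Main contributions.** The first result concerns nearly Gaussian targets. It is proved in Section 5.1.

**Theorem 2 (Quartic speedup).** There is a constant $c>0$ with the following property. Under Assumption 1, if $\epsilon\le1/2$ and $d^{-1/2}\le\delta\le c(\epsilon/d)^{1/3}$, a quantum algorithm estimates $Z$ using $\tilde O((\delta^2d)^{1/4}/\epsilon)$ queries to $\mathcal O_f$ and $\mathcal O_{\nabla f}$.

The second result covers every fixed condition number. It is proved in Section 5.2.

**Theorem 3 (Fewer queries than annealing stages).** Fix $\delta<1$ and $\nu>0$. Under Assumption 1, for $d^{-1/4}\le\epsilon\le1/2$, a quantum algorithm estimates $Z$ using $O(d^{22/45+\nu}\epsilon^{-47/45})$ queries to $\mathcal O_f$ and $\mathcal O_{\nabla f}$.

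The next theorem, proved in Section 5.3, shows that both quantum access and evaluations are needed.

**Theorem 4 (Lower bounds).** Let $d$ be large and $d^{-1/2}\le\delta<1$. Consider potentials that satisfy Assumption 1 and $f(0)=0$.

(a) For every $\nu>0$, a classical algorithm with both oracles needs $\Omega(\delta^2d^{1-\nu})$ queries at $\epsilon=1/2$.

(b) For $1/d\le\epsilon\le1/2$, a quantum algorithm with only $\mathcal O_{\nabla f}$ needs $\Omega(\sqrt{\delta d/\epsilon})$ queries.

For example, at $\delta=\Theta(d^{-1/3})$ and constant $\epsilon$, the quantum cost is $\tilde O(d^{1/12})$ and the classical cost is at least $d^{1/3-o(1)}$.

Both algorithms rest on the following result, proved in Section 3. Here $\gamma$ is the standard Gaussian measure.

**Theorem 5 (Gaussian integration).** Let $Y:\mathbb R^D\to\mathbb R$ have a $1$-Lipschitz gradient, with $\mathbb E_\gamma|\nabla Y|^2\le G^2$ for a known $G\ge1$. For $G^{-1}\le\lambda\le G^{-2/3}$, put
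$$N_\lambda=1+\min\{(\lambda G)^{2/3},(\lambda^2D)^{1/4}\}.$$
For any $\epsilon\le1/\lambda$, a quantum algorithm estimates $\mathbb E_\gamma Y$ to additive error $\epsilon$, with probability $0.99$, using $\tilde O(N_\lambda/(\lambda\epsilon))$ queries to $Y$ and $\nabla Y$.

Taking $\lambda=G^{-2/3}$ gives $\tilde O(G^{8/9}/\epsilon)$ in general, and $\tilde O(d^{5/12}/\epsilon)$ when $D=G^2=d$. Standard quantum mean estimation [4] costs $\tilde O(G/\epsilon)$.

**Remark 6.** Our upper bounds use strong convexity and do not cover the general dissipative class of [1]. They do extend to non-logconcave potentials $f+f_1$ in which $f_1$ is bounded by a constant and has its own evaluation oracle. The extra factor in the partition function is the mean of $e^{-f_1}$ under $e^{-f}/Z$. By Lemmas 7(a) and 8, it costs $O((d/\epsilon)^{\nu}/\epsilon)$ further queries.

**Related work.** Table 1 lists the closest bounds. Quantum estimators for products along a schedule are developed in [4, 5], and recently for convex volumes in [22, 23]. They visit every stage of the schedule.

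| Algorithm | Queries | Oracle | Assumptions |
|---|---|---|---|
| Classical [3] | $\tilde O(d^{4/3}/\epsilon^2)$ | Gradient | Strongly convex, smooth |
| Quantum [2] | $\tilde O(d^{3/2}/\epsilon)$ | Evaluation | Strongly convex, smooth |
| Quantum [1] | $\tilde O(d^{3/2}/\epsilon)$ | Both | Dissipative, smooth |
| Quantum [1] | $\tilde O(d^2/\epsilon^2)$ | Gradient | Dissipative, smooth |
| Theorem 3 | $O(d^{22/45+\nu}\epsilon^{-47/45})$ | Both | Assumption 1, $\epsilon\ge d^{-1/4}$ |
| Theorem 2 | $\tilde O((\delta^2d)^{1/4}/\epsilon)$ | Both | Assumption 1, $d^{-1/2}\le\delta\le c(\epsilon/d)^{1/3}$ |

*Table 1: Bounds as stated in the cited works, with condition numbers and isoperimetric constants held fixed.*

Several ingredients have clear precedents.

- Cancelling fluctuations by interleaved evolution is the idea of dynamical decoupling [14].
- Concentration of inner products of gradients under a Hessian bound underlies second-order Poincaré inequalities [15].
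- Lemma 13(a) is a version of the dimensional reduction of Parisi and Sourlas [8], made rigorous in [9, 10]. We prove the version we need, together with a regularity estimate.
- We also use multilevel telescoping [16], leave-one-out stability [17], Stein kernels [18] and interaction-picture expansions [21].
- Theorem 4(a) is the argument of [3] with the dependence on $\delta$ recorded. Theorem 4(b) adapts the usual reduction for quantum integration [20].

## 2 Preliminaries

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For states and fields, $\|\cdot\|$ is the $L^2$ norm. The notation $\tilde O$ hides logarithms of the dimensions, $G$ and $1/\epsilon$. In the proof of Theorem 3, constants may depend on $\delta$ and $\nu$. We always take $d$ large. Put
$$g_0=f-\tfrac12|x|^2,\qquad F(g)=-\log\mathbb E_\gamma e^{-g},\qquad p_g\propto e^{-g}\gamma .$$
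Since $\log Z=\frac d2\log2\pi-F(g_0)$, it suffices to estimate $F(g_0)$ to within $\epsilon/2$. Note that
$$F(g)=\int_0^1\mathbb E_{p_{tg}}\,g\;dt.\tag{1}$$

### 2.1 Gaussian Calculus

Let $\mathcal L=\Delta-x\cdot\nabla$ and $\sigma_y=\sqrt{1-e^{-2y}}$. The Ornstein–Uhlenbeck semigroup is
$$P_yh(x)=e^{y\mathcal L}h(x)=\mathbb E_{z\sim\gamma}h(e^{-y}x+\sigma_yz),$$
and $\nabla P_y=e^{-y}P_y\nabla$. We use the following standard facts [13, 18]. First,
$$\operatorname{Cov}_\gamma(h_1,h_2)=\int_0^\infty e^{-y}\,\mathbb E_\gamma\langle\nabla h_1,P_y\nabla h_2\rangle\,dy.\tag{2}$$
Second, if $p$ is $\alpha$-strongly logconcave and $r\ge2$, then
$$\|h-\mathbb E_ph\|_{L^r(p)}\lesssim\sqrt{r/\alpha}\,\|\nabla h\|_{L^r(p)},\qquad \mathrm W_2(p',p)\le\alpha^{-1}\|\nabla\log(p'/p)\|_{L^2(p')}.\tag{3}$$
The mean squared distance from the mode of such a $p$ is at most the dimension divided by $\alpha$.

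### 2.2 Quantum Primitives

We identify $\psi\in L^2(\gamma)$ with the state $\int\psi(x)\sqrt{\gamma(x)}\,|x\rangle\,dx$. The constant function $1$ is then the Gaussian state. The unitary $e^{it\mathcal L}$ is harmonic oscillator evolution and needs no queries.

**Lemma 7.** Suppose a circuit, controlled on $x$, accepts with probability $p(x)$.

(a) [12] For fixed $x$, one can estimate $p(x)$ to error $\beta$ with $O(1/\beta)$ uses of the circuit and its inverse.

(b) [11] The map $|x\rangle\mapsto e^{ip(x)}|x\rangle$ can be implemented to error $\beta$ with $O(\log(1/\beta))$ uses.

Success probabilities are amplified by taking medians whenever needed.

### 2.3 Other Technical Lemmas

**Lemma 8 ([7, Theorem 1], building on [6]).** Let $V\in C^2(\mathbb R^D)$ be strongly convex and smooth, with condition number $\kappa$ and known minimizer. For every $\nu>0$, a classical algorithm samples from the density proportional to $e^{-V}$, to total variation error $\beta<1/4$, with at most $C_\nu\kappa(D+\kappa+1/\beta)^\nu$ gradient queries.

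## 3 Quantum Algorithm for Gaussian Integration

Let $\mu=\mathbb E_\gamma Y$ and $\bar Y=Y-\mu$. Put $\Lambda=2+DG(1+1/\epsilon)$ and $R=\lceil C_0\log\Lambda\rceil$.

A number is *negligible* if it is at most $(\Lambda R)^{O(1)}e^{-R/2}$, with an absolute exponent. A function is negligible if it is bounded by a negligible multiple of $1+|x|^2$. We choose $C_0$ so large that negligible errors are far below every accuracy required.

Write $\lambda_0$ for the parameter in Theorem 5. We use *pulses* of real strength $\lambda$ with $|\lambda|\le\lambda_0/R^2$. Set
$$\tau=1/\lceil R^3N_{\lambda_0}\rceil,\qquad s=R\tau,\qquad \zeta=e^{-2R},\qquad a(z)=e^{-z^2/2R}.$$
At each time $t_j=j\tau$ with $|t_j|\le R$, a pulse applies the *kick* $e^{i\theta_jP_sY}$, where $\theta_j=\lambda\tau a(t_j)$. The oscillator runs during
$$\mathcal I=[-T,T]\setminus\bigcup_j(t_j-\zeta,t_j+\zeta),\qquad T=R+\tau/2 .$$

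The state will be proportional to $e^{w_t}$, where
$$w_t=\int_0^Rm_t(y)P_y\bar Y\,dy,\qquad m_t(y)=h\big(t+i(y-s)\big),\qquad h(z)=\frac{\lambda\,a(z)}{1-e^{2\pi iz/\tau}}.$$
This formula expresses real-time evolution through the contractions $P_y$, which preserve Hessian bounds. Let $\varrho_t\propto|e^{w_t}|^2\gamma$. The next three lemmas are proved in Appendix A.

**Lemma 9.** For $t\in\mathcal I$ and all $j$, the following functions are negligible:
$$w_{\pm T},\qquad \partial_tw_t-i\mathcal Lw_t,\qquad w_{t_j+\zeta}-w_{t_j-\zeta}-i\theta_jP_s\bar Y .$$
Moreover $\int_0^Re^{-y}|m_t(y)|\,dy\lesssim|\lambda|$. The measure $\varrho_t$ is $\frac12$-strongly logconcave, and $\mathrm W_2(\varrho_t,\gamma)\lesssim|\lambda|G$.

Although $P_sY$ is itself an integral, a weak kick is cheap.

**Lemma 10.** Each kick has a unitary implementation with $O(R)$ queries. Its error on the normalized state $e^{w_t}/\|e^{w_t}\|$ is negligible for every $t\in\mathcal I$.

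We have $\mathcal Le^{w_t}=(\mathcal Lw_t+q_t)e^{w_t}$, where $q_t=\sum_l(\partial_lw_t)^2$. The term $q_t$ may be large, but it is so nearly constant that its variation can be cancelled.

**Lemma 11.** For $t\in\mathcal I$ there is a random complex function $\hat c_t(x)$, computable with $O(1)$ queries, such that $|\hat c_t|\le1/|\mathcal I|$ everywhere. Its mean $c_t$ differs from $q_t-\mathbb E_\gamma q_t$ by a negligible amount in $L^2(\varrho_t)$.

**Proof of Theorem 5.** Let $U_\lambda$ be the linear operator obtained by solving
$$\partial_t\psi=i(\mathcal L-c_t)\psi\tag{4}$$
on $\mathcal I$ and applying the implemented kicks across the gaps. Since $\int_{\mathcal I}\sup|c_t|\,dt\le1$, every part of this evolution changes norms by a factor in $[1/e,e]$.

*The amplitude of a pulse.* Define
$$\Psi_t=\exp\Big(w_t+i\int_{\mathcal I\cap[-T,t]}\mathbb E_\gamma q_{t'}\,dt'+i\mu\sum_{t_j<t}\theta_j\Big).$$
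Then
$$\partial_t\Psi_t-i(\mathcal L-c_t)\Psi_t=\big[(\partial_tw_t-i\mathcal Lw_t)+i(c_t-q_t+\mathbb E_\gamma q_t)\big]\Psi_t .$$
By Lemmas 9 and 11, the right side has norm at most a negligible multiple of $\|\Psi_t\|$. By Lemmas 9 and 10, the same holds for the error at each kick. Here we use that $\varrho_t$ has Gaussian tails and second moment $\Lambda^{O(1)}$.

Since $\Psi_{-T}$ is negligibly far from $1$, Grönwall's inequality gives $\|\Psi_t\|\le3$. Duhamel's formula then shows that $U_\lambda1$ is negligibly far from $\Psi_T$. That function is constant up to negligible error, so
$$\langle1,U_\lambda1\rangle=\exp(iA\lambda\mu+i\lambda^2b)+\text{negligible},\qquad A=\tau\sum_ja(t_j)\asymp\sqrt R .$$
The complex number $b$ does not depend on $\lambda$, because $w_t$ is linear in $\lambda$. The modulus of the amplitude lies in $[1/3,3]$ by the norm bounds on $U_\lambda$. Hence
$$\frac{\langle1,U_\lambda1\rangle}{\langle1,U_{-\lambda}1\rangle}=e^{2iA\lambda\mu}+\text{negligible}.\tag{5}$$

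*Measuring the amplitude.* Draw a homogeneous Poisson process on $\mathcal I$ with total intensity $1$. Run the oscillator and the kicks. At each Poisson time $t$, multiply the state by an independent copy of $-i|\mathcal I|\hat c_t(x)$. This multiplier has modulus at most $1$, so it is a block of a unitary that uses $O(1)$ queries.

By the Dyson expansion of (4), the expected product is $U_\lambda/e$. Discarding outcomes with more than $R$ Poisson points causes negligible error. A Hadamard test and Lemma 7(a) therefore estimate $\langle1,U_\lambda1\rangle$ to error $\beta$ with $\tilde O(N_{\lambda_0}/\beta)$ queries.

*Recovering the mean.* A few classical samples locate $\mu$ to within $O(G)$. Use the strengths $\lambda=2^{-l}\lambda_0/R^2$ in increasing order, starting where $A\lambda G$ is a small constant. Estimating (5) to small constant accuracy at one strength removes the ambiguity modulo $2\pi$ at the next. At the last strength, use accuracy $\beta\asymp\lambda_0\epsilon/R^2$. The total cost is $\tilde O(N_{\lambda_0}/(\lambda_0\epsilon))$. $\square$

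The proof is unchanged if the oracles for $Y$ and $\nabla Y$ have negligible deterministic errors.

## 4 A Variational Representation of the Free Energy

This section prepares the proof of Theorem 3. Its lemmas are proved in Appendix B.

### 4.1 Smoothing the Potential

Let $\eta=(\epsilon/d)^{2/5}$. The restriction $\epsilon\ge d^{-1/4}$ gives $\eta^2d\ge1$. Define
$$\hat g(x,z)=\tfrac12\big[g_0(x+\sqrt\eta z)+g_0(x-\sqrt\eta z)\big],\qquad g(x)=\mathbb E_{z\sim\gamma}\,\hat g(x,z).$$
Direct differentiation gives $|\nabla g(0)|\le\sqrt d$ and
$$\|\nabla_x^2\hat g\|\le\delta,\quad\|\nabla_x\nabla_z\hat g\|\le\sqrt\eta,\quad\|\nabla_z^2\hat g\|\le\eta,\quad|\nabla_z\hat g|\le\eta|z|.\tag{6}$$
Apply Bessel's inequality to the Hermite expansion in $z$ of $\nabla^2g_0(x+\sqrt\eta z)$, and to that of this matrix times a fixed vector. This gives
$$\|\nabla^{2+j}g\|_F^2\le j!\,d\,\eta^{-j},\qquad\|\nabla^2g(x)-\nabla^2g(x')\|_F\le\eta^{-1/2}|x-x'|.\tag{7}$$

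**Lemma 12.** A classical algorithm estimates $F(g)-F(g_0)$ to error $\epsilon/8$, with probability $0.95$, using $O(d^{\nu}\eta^4d^2/\epsilon^3)$ queries.

### 4.2 A Random Field with Gibbs Marginals

On $\mathbb R^2$, let $k(u)=2e^{-2\pi|u|^2}$ and $\Gamma=k*k=e^{-\pi|u|^2}$. Both kernels have integral $1$. For $\mathbb R^d$-valued white noise $\xi$, consider the equation
$$\phi=k*\xi-\Gamma*\nabla g(\phi).\tag{8}$$

**Lemma 13.** Equation (8) has a smooth stationary solution with the following properties. The same holds with $tg$ in place of $g$, for $t\in[0,1]$.

(a) For every $u$, the vector $\phi(u)$ has law $p_g$.

(b) Let $\Phi$ be a smooth vector-valued function whose derivatives grow polynomially. For $m\ge1$ and $l\in\{1,2\}$,
$$\mathbb E\big|\partial_{u_l}^m\Phi(\phi(u))\big|^2\le C_{m,\delta}\sum_{j=1}^m\mathbb E_{p_g}\|\nabla^j\Phi\|_F^2 .$$

### 4.3 Finite Models

Let $\mathbb T=\mathbb R^2/\ell\mathbb Z^2$, where $\ell=\lceil C\log d\rceil$ for a large constant $C$. Now let $\xi$ be white noise on $\mathbb T$, and periodize $k$. For $y\in L^2(\mathbb T;\mathbb R^d)$, put $\phi_y=k*(\xi+y)$ and
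$$S_\infty(y)=\tfrac12\|y\|^2+\int_{\mathbb T}g(\phi_y(u))\,du,\qquad W_\infty=\ell^{-2}\min_yS_\infty(y).$$
At the minimizer, $\phi_y$ solves (8) on the torus.

For $n$ a power of $4$, divide $\mathbb T$ into squares of area $1/n$ and choose a point $u_j$ in each. With independent standard Gaussians $z_{j,l}$, consider
$$\ell^{-2}\min_y\Big\{\tfrac12\|y\|^2+\frac1{bn}\sum_j\sum_{l=1}^b\hat g\big(\phi_y(u_j),z_{j,l}\big)\Big\}.\tag{9}$$
We use two kinds of models.

- $W_n$ is (9) with $b=1$ and independent uniform points $u_j$. Here $n$ runs through the powers of $4$ from a large constant $n_0$ to $n_1\asymp1/\eta$.
- $W_{*,b}$, for $b=1,2$, is (9) with $n=n_*\asymp d^\nu/\eta$ and $u_j$ at the centers of the squares.

All models share $\xi$. Once the points are fixed, they depend on finitely many linear functionals of $\xi$ and on the $z_{j,l}$. They are therefore functions of one standard Gaussian vector of dimension $\mathrm{poly}(d)$. Gradients below are taken with respect to $(\xi,z)$.

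**Lemma 14.** Each finite model has an $O(1)$-Lipschitz gradient. Its value and gradient can be computed to negligible error with $\tilde O(n)$ queries. With the expectation also taken over the points,
$$\mathbb E|\nabla W_\infty|^2\lesssim d,\qquad\mathbb E|\nabla W_n-\nabla W_\infty|^2\lesssim\frac d{n^2},\qquad\mathbb E|\nabla W_{*,b}-\nabla W_\infty|^2\lesssim\eta^2d .$$

The leading biases of the two finest models cancel.

**Lemma 15.** $\mathbb E[2W_{*,2}-W_{*,1}]=F(g)+\tilde O(\eta d/n_*^{3/2})+O(d^{-5})$.

## 5 Partition Function Estimation

### 5.1 Nearly Gaussian Distributions

**Proof of Theorem 2.** Let $\Xi=\int_0^\infty e^{-y}\langle\nabla g_0,P_y\nabla g_0\rangle\,dy$. Applying (2) to $e^{-tg_0}$ and $g_0$ gives
$$\mathbb E_{p_{tg_0}}g_0=\mathbb E_\gamma g_0-t\,\mathbb E_{p_{tg_0}}\Xi .$$
We have $|\nabla\Xi(x)|\lesssim\delta^2(|x|+\sqrt d)$, and (3) gives $\mathrm W_2(p_{tg_0},\gamma)\lesssim\delta\sqrt d$. By (1),
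$$F(g_0)=\mathbb E_\gamma g_0-\tfrac12\mathbb E_\gamma\Xi+O(\delta^3d).$$
For small $c$, the remainder is at most $\epsilon/8$.

To estimate $\mathbb E_\gamma g_0$, apply Theorem 5 to $Y=g_0/\delta$, with $D=G^2=d$, $\lambda=\delta$ and accuracy $\epsilon/(8\delta)$. This costs $\tilde O((\delta^2d)^{1/4}/\epsilon)$ queries.

It remains to estimate $\mathbb E_\gamma\Xi=\int_0^1Q(r)\,dr$, where
$$Q(r)=\mathbb E_{x,z\sim\gamma}\big\langle\nabla g_0(x),\nabla g_0(rx+\sqrt{1-r^2}\,z)\big\rangle .$$
By Hermite expansion, $Q$ is a power series with nonnegative coefficients whose sum is at most $\delta^2d$. It is thus holomorphic and bounded by $\delta^2d$ on the unit disc.

Use Gauss–Legendre quadrature with $O(\log d)$ nodes on each interval $[1-2^{-j},1-2^{-j-1}]$, for $0\le j\le O(\log d)$. The total error is at most $d^{-2}$. The weights are positive and sum to at most $1$. By (3), one sample at a node has standard deviation $O(\delta^2\sqrt d)\le O(\delta^3d)$. Hence $O(\log^2d)$ classical queries give error $\epsilon/8$ with probability $0.99$. $\square$

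### 5.2 Well-Conditioned Distributions

**Proof of Theorem 3.** We have $\eta d/n_*^{3/2}\asymp\epsilon d^{-3\nu/2}$, so the error in Lemma 15 is $o(\epsilon)$. Write
$$2W_{*,2}-W_{*,1}=W_{n_0}+\sum_{n_0\le n<n_1}(W_{4n}-W_n)+(2W_{*,2}-W_{*,1}-W_{n_1}).$$
Draw the random points once and fix them. The left side does not depend on them.

Apply Lemma 14 and Markov's inequality to the $O(\log d)$ terms. With probability $0.99$, the term at level $n$ has root mean square gradient at most $G_n=\tilde O(\sqrt d/n)$ for every $n$, and the last term satisfies the bound for $n_1$. We may take $G_n\ge1$.

After scaling by a constant, apply Theorem 5 to each term with $\lambda=G_n^{-2/3}$ and accuracy $\epsilon/(C\log d)$. Level $n$ costs
$$\tilde O\big(nG_n^{8/9}/\epsilon\big)=\tilde O\big(n^{1/9}d^{4/9}/\epsilon\big).$$
The last term costs a factor $O(d^\nu)$ more than level $n_1$. The total is
$$\tilde O\big(d^\nu\eta^{-1/9}d^{4/9}/\epsilon\big)=\tilde O\big(d^{22/45+\nu}\epsilon^{-47/45}\big).$$

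This estimates $F(g)$. Lemma 12 converts the result into an estimate of $F(g_0)$ with $O(d^{2/5+\nu}\epsilon^{-7/5})$ further queries. That cost is no larger when $\epsilon\ge d^{-1/4}$. Running the argument with $\nu/2$ absorbs the logarithms. $\square$

### 5.3 Lower Bounds

**Proof of Theorem 4.** (a) Fix an integer $b>\max\{4,4/\nu\}$ and let $J=\lceil d^{1/b}\rceil$. Form $\lfloor d/b\rfloor$ disjoint blocks of $b$ coordinates. In each block, divide $[1,2]^b$ into $J^b$ cubes. Place in each cube a rescaled copy of a fixed smooth nonnegative bump, with height $\Theta(\delta J^{-2})$ and Hessian norm at most $\delta$. Let $g_0$ be the sum of the bumps with signs $\sigma_j\in\{\pm1\}$.

A block contributes $-\log(1+v-\sum_j\sigma_jv_j)$ to $F$. Here $v=o(1)$ does not depend on the signs, and $v_j=\int\sinh(\text{bump}_j)\,d\gamma\asymp\delta J^{-2-b}$. Changing one sign from $-1$ to $1$ therefore increases $F$ by $\Theta(\delta J^{-2-b})$.

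Draw the signs independently, all with mean $t$ or all with mean $-t$, where $t=CJ^2/(\delta d)=o(1)$. The two means of $F$ differ by $\Omega(C)$. Both variances are $O(1)$ by the Efron–Stein inequality. For large $C$, an estimator of $Z$ distinguishes the two cases with constant advantage.

A query depends on at most $d$ signs, so it contributes $O(dt^2)$ to the relative entropy between the transcripts. The number of queries is therefore $\Omega(1/(dt^2))=\Omega(\delta^2d^{1-4/b})$.

(b) Fix a smooth nonzero $\beta\ge0$ supported in $(0,1)$, with $|\beta|,|\beta'|\le1$. Choose $w$ so that $\delta w^2\int\beta=10\epsilon$. Place $n=\lfloor\sqrt d/(4w)\rfloor$ disjoint intervals $(r_j,r_j+w)$ in $[\sqrt d/4,\sqrt d/2]$. For $\sigma\in\{0,1\}^n$, let $g_0(x)=\psi(|x|)$, where
$$\psi(0)=0,\qquad\psi'(r)=\delta w\sum_j\sigma_j\,\beta\big((r-r_j)/w\big).$$
The Hessian eigenvalues $\psi''$ and $\psi'/r$ are at most $\delta$ in absolute value.

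Outside the ball of radius $\sqrt d/2$, we have $g_0=10\epsilon\sum_j\sigma_j=O(\sqrt d)$. The ball has Gaussian mass $e^{-\Omega(d)}$, so
$$F(g_0)=10\epsilon\sum_j\sigma_j+o(\epsilon).$$
An estimate of $Z$ thus determines the parity of $\sigma$. A gradient query can be simulated by two queries to $\sigma$, and parity needs $n/2$ quantum queries [19]. Finally, $\sqrt d/w\asymp\sqrt{\delta d/\epsilon}$. $\square$

## A Proofs of technical lemmas for Gaussian integration

**Proof of Lemma 9.** The function $P_y\bar Y$ has mean zero and gradient $e^{-y}P_y\nabla Y$, and its Hessian has norm at most $e^{-2y}$. Hence
$$e^y|P_y\bar Y(x)|+|\partial_yP_y\bar Y(x)|\le\Lambda^{O(1)}(1+|x|^2).\tag{10}$$
We have $|1-e^{2\pi iz/\tau}|\gtrsim\min\{1,\operatorname{dist}(z,\tau\mathbb Z)/\tau\}$. So for $t\in\mathcal I$ and $0\le y\le R$,
$$|m_t(y)|\lesssim|\lambda|\,e^{-t^2/2R}\,e^{y/2}\Big(1+\frac\tau{\zeta+|y-s|}\Big).\tag{11}$$
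Since $\tau\log(1/\zeta)\le2$, the claimed integral bound follows. Bounds (10) and (11) also show that $w_{\pm T}$ is negligible.

It follows that $\|\nabla^2\operatorname{Re}w_t\|\lesssim|\lambda|\le R^{-2}$ and $\|\nabla w_t\|_{L^2(\gamma)}\lesssim|\lambda|G$. Together with (3), these give the statements about $\varrho_t$.

Holomorphy gives $\partial_tm_t=-i\partial_ym_t$, and $\mathcal LP_y=\partial_yP_y$. Integration by parts yields
$$\partial_tw_t-i\mathcal Lw_t=-i\big[m_t(y)P_y\bar Y\big]_{y=0}^{y=R}.$$
At $y=0$, the denominator of $h$ has modulus at least $e^{2\pi R}-1$. At $y=R$, use (10) and (11). Both boundary terms are negligible.

For the jump, write
$$h(z)=\frac{i\theta_j}{2\pi(z-t_j)}+h_j(z),$$
where $h_j$ is holomorphic for $|\operatorname{Re}z-t_j|<\tau$. By Cauchy's estimate, $|h_j'|\le(\Lambda R)^{O(1)}e^{R/2}$ between the two lines of integration. Their separation is $2e^{-2R}$, so $h_j$ contributes negligibly. The pole contributes exactly
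$$i\theta_j\int_0^R\frac{\zeta}{\pi(\zeta^2+(y-s)^2)}\,P_y\bar Y\,dy .$$
This Poisson kernel has mass $1-O(\zeta/s)$ on $[0,R]$. Its first absolute moment about $s$ on that interval is $O(\zeta R)$. By (10), the contribution is $i\theta_jP_s\bar Y$ up to a negligible function. $\square$

In the next two proofs we use the following consequence of (3). Let $x$ have law $\varrho_t$ or $\gamma$, and let $z\sim\gamma$ be independent. Then
$$\|\nabla Y(e^{-y}x\pm\sigma_yz)\|_{L^r}\lesssim G+\sqrt r .\tag{12}$$
Indeed, the norm of this gradient is $1$-Lipschitz in $(x,z)$, and its mean is at most $G+\mathrm W_2(\varrho_t,\gamma)$.

**Proof of Lemma 10.** Put
$$\hat Y(x,z)=\tfrac12\big[Y(e^{-s}x+\sigma_sz)+Y(e^{-s}x-\sigma_sz)\big].$$
Its mean over $z$ is $P_sY(x)$. Its gradient in $z$ can be bounded either through (12) or by $\sigma_s^2|z|$. Applying (3) conditionally on $x$ gives
$$\|\hat Y-P_sY\|_{L^R(\varrho_t\otimes\gamma)}\lesssim R\min\{\sqrt s\,G,\ s\sqrt D\}.$$
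By the choice of $\tau$, the variable $X=\theta_j(\hat Y(x,z)-\hat Y(x,z'))$ has $L^R$ norm $O(R^{-2})\le1/(2e)$. Clipping $X$ to $[-\frac12,\frac12]$ therefore changes it by at most $e^{-R/2}$ in $L^2$.

Keep $z'$ in an ancillary Gaussian state. A circuit with $O(1)$ queries accepts with probability $p(x,z')=\frac12+\mathbb E_z\operatorname{clip}(X)$. Apply $e^{ip}$ using Lemma 7(b), and then apply $e^{i(\theta_j\hat Y(x,z')-1/2)}$.

The total phase differs negligibly from $\theta_jP_sY(x)$ in $L^2(\varrho_t\otimes\gamma)$. This bounds the error in the state, including its ancillas. $\square$

**Proof of Lemma 11.** For independent Gaussians $z,z'$, let
$$O(x)=\big\langle\nabla Y(e^{-y}x+\sigma_yz),\ \nabla Y(e^{-y'}x+\sigma_{y'}z')\big\rangle .$$
With a further independent $x^0\sim\gamma$,
$$q_t(x)-\mathbb E_\gamma q_t=\iint e^{-y-y'}m_t(y)m_t(y')\,\mathbb E\big[O(x)-O(x^0)\big]\,dy\,dy'.\tag{13}$$
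The gradient of $O$ in $(x,z,z')$ is bounded by the sum of the norms of its two factors. By (3) and (12), its centered $L^R$ norm is $O(RG)$ under either law of $x$. An optimal coupling shows that the two means differ by $O(|\lambda|G^2)$.

We may therefore clip $O(x)-O(x^0)$ at $B=CRG(1+|\lambda|G)$. For $x\sim\varrho_t$, the resulting $L^2$ error is at most $Be^{-R/2}$.

Sample $(y,y')$ in proportion to the modulus of the weight in (13). Let $\hat c_t$ be the clipped difference, multiplied by the phase of that weight and by its total mass. The total mass is $O(\lambda^2)$ by Lemma 9. Since $|\lambda|\le G^{-2/3}/R^2$,
$$|\mathcal I|\sup|\hat c_t|\lesssim R^2(\lambda^2G+|\lambda|^3G^2)\lesssim R^{-2},$$
which is less than $1$. $\square$

## B Proofs of technical lemmas for the variational representation

**Proof of Lemma 12.** Let $M=\lceil C\eta^2d/\epsilon\rceil$, and put
$$h(x,z)=\frac1M\sum_{j=1}^M\hat g(x,z_j),\qquad V=h-g_0,\qquad Q_t\propto e^{-g_0-tV}\gamma(x)\gamma(z)\quad(0\le t\le1).$$
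By (6), $Q_t$ has mode $0$ and bounded condition number. A gradient of its potential costs $O(M)$ queries.

*Reduction to an integral.* Conditionally on $x$, the mode of $z$ is $0$ and $|\nabla_zh|\le\eta|z|/M$. So the conditional variance of $h$ is $O(\eta^2d/M)\le\epsilon/20$. The derivative in $t$ of the conditional mean is minus this variance. It follows that, for every $x$,
$$\big|\mathbb E_{Q_t}[h\mid x]-g(x)\big|\le\epsilon/20,\qquad\big|-\log\mathbb E_{z\sim\gamma}e^{-th}-tg(x)\big|\le\epsilon/20 .$$
Thus $\int_0^1\mathbb E_{Q_t}V\,dt$ is within $\epsilon/20$ of $F(g)-F(g_0)$. Also, the $x$-marginal of $Q_t$ is within a constant factor of $p\propto e^{-U}$, where $U=\frac12|x|^2+(1-t)g_0+tg$. Consequently
$$\operatorname{Var}_{Q_t}V\lesssim1+\operatorname{Var}_p(g-g_0).$$

*The variance.* Let $g_r=g_0*\mathcal N(0,rI)$, so that $g-g_0=\frac12\int_0^\eta\Delta g_r\,dr$. Write
$$\Delta g_r=\mathcal L_pg_r+\langle\nabla U,\nabla g_r\rangle,\qquad \mathcal L_p=\Delta-\nabla U\cdot\nabla .$$
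Bochner's identity gives
$$\mathbb E_p(\mathcal L_pg_r)^2=\mathbb E_p\|\nabla^2g_r\|_F^2+\mathbb E_p\langle\nabla g_r,\nabla^2U\,\nabla g_r\rangle\lesssim d .$$
The inner product $\langle\nabla U,\nabla g_r\rangle$ has variance $O(d)$ by (3). Hence $\operatorname{Var}_{Q_t}V\lesssim\eta^2d$. This also bounds $|\partial_t\mathbb E_{Q_t}V|$.

*The estimator.* Take one sample at each of $N=\lceil C\eta^2d/\epsilon^2\rceil$ equally spaced values of $t$, and average $V$. The bias and the variance are both $O(\eta^2d/N)$. Generate the samples by Lemma 8, each with total variation error $1/(100N)$. The cost is $O(d^\nu MN)$. $\square$

**Proof of Lemma 13.** Choose $\theta>0$ with $\delta\int\Gamma(u)e^{\theta|u|}du<1$. The right side of (8) is a contraction in the norm $\sup_ue^{-\theta|u|}|\phi(u)|$, and the norm of $k*\xi$ has all moments. So there is a unique solution of finite norm. It is smooth, and its law is invariant under translations and rotations.

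Let $H$ denote multiplication by $\nabla^2g(\phi(u))$, and identify $k$ and $\Gamma$ with their convolution operators. Put
$$J=(I+\Gamma H)^{-1},\qquad K=J\Gamma=\Gamma J^{\mathsf T}.$$
The Neumann series shows that the kernel of $K$ decays exponentially. We also have
$$K=\Gamma-\Gamma H\Gamma+\Gamma HKH\Gamma,\qquad \|K\|\le1/(1-\delta).$$
So each derivative of the kernel $K(u,u')$ has operator norm bounded independently of $d$.

Let $\mathcal D$ be the derivative with respect to $\xi$. Differentiating (8) gives $\mathcal D_v\phi(u)=(Jk)(u,v)$. A second differentiation, using that $\nabla^3g$ is bounded, gives a smooth and exponentially decaying kernel. This justifies the Gaussian integrations by parts below.

*A covariance identity.* For smooth scalar functions $A,B$ whose derivatives grow polynomially, let $\mathsf A=A(\phi(u))$ and $\mathsf B=B(\phi(0))$. Define
$$c(u)=\mathbb E[\mathsf A\mathsf B],\qquad r(u)=\mathbb E\big[\nabla A(\phi(u))^{\mathsf T}K(u,0)\nabla B(\phi(0))\big].$$
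We claim that
$$\partial_lc(u)=-2\pi u_l\,r(u).\tag{14}$$

Translation equivariance gives $\partial_{u_l}\mathsf A=-\langle\partial_l\mathcal D\mathsf A,\xi\rangle$. Integrate by parts in $\xi$. The trace term vanishes, because $\partial_l$ is antisymmetric and $\mathcal D^2\mathsf A$ is symmetric. We obtain
$$\partial_lc(u)=\mathbb E\langle\mathcal D\mathsf A,\partial_l\mathcal D\mathsf B\rangle=\mathbb E\big[\nabla A^{\mathsf T}\big(J(\partial_l\Gamma)J^{\mathsf T}\big)(u,0)\,\nabla B\big].$$
Let $X_l$ be multiplication by $u_l$. Then $\partial_l\Gamma=-2\pi[X_l,\Gamma]$. Since $X_l$ commutes with $H$,
$$[X_l,K]=J[X_l,\Gamma](I-HK)=J[X_l,\Gamma]J^{\mathsf T}.$$
The kernel of $[X_l,K]$ at $(u,0)$ is $u_lK(u,0)$, which proves (14).

*Proof of (a).* Take $A=\partial_ig$ and $B\in C_c^\infty$. Integration by parts gives
$$\mathbb E[(k*\xi)_i(0)\,\mathsf B]=\mathbb E[K(0,0)\nabla B]_i .$$
Using $K=\Gamma-\Gamma HK$ and (8), we get
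$$\mathbb E[\phi_i(0)\mathsf B]=\mathbb E\,\partial_iB(\phi(0))-\int\Gamma(u)\big(r(u)+c(u)\big)\,du .$$
The function $c$ is radial. In the variable $t=\pi|u|^2$, identity (14) reads $r=-c'$. The last integral is therefore
$$\int_0^\infty e^{-t}(c-c')\,dt=c(0).$$
So $x=\phi(0)$ satisfies $\mathbb E[(x_i+\partial_ig)B]=\mathbb E\,\partial_iB$ for all $i$ and $B$. Its law, multiplied by $e^{|x|^2/2+g}$, thus has zero distributional gradient. This proves (a).

*Proof of (b).* Take $A=B=\Phi_i$ in (14) and sum over $i$. By stationarity,
$$\mathbb E|\partial_l^m\Phi(\phi)|^2=|\partial_l^{2m}c(0)|=2\pi(2m-1)\,|\partial_l^{2m-2}r(0)| .$$
In the expression
$$r(u-u')=\sum_i\mathbb E\big[\nabla\Phi_i(\phi(u))^{\mathsf T}K(u,u')\nabla\Phi_i(\phi(u'))\big],$$
put $m-1$ derivatives on each of $u$ and $u'$. The bounds on the derivatives of $K$ give
$$\mathbb E|\partial_l^m\Phi(\phi)|^2\lesssim\sum_{j=0}^{m-1}\mathbb E\big\|\partial_l^j[(\nabla\Phi)(\phi)]\big\|_F^2 .$$
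Induction on $m$ proves (b). $\square$

**Comparison of the torus with the plane.** Let $y_\infty$ minimize $S_\infty$, and let $\phi^{\mathbb T}=\phi_{y_\infty}$. Its periodic lift solves (8) with periodic noise.

Given $u_0$, couple the torus noise and the plane noise so that they agree on the fundamental square centered at $u_0$. The two fields $k*\xi$ then differ in root mean square by $O(\sqrt d)$ everywhere. Within distance $\ell/4$ of $u_0$, they differ by $O(\sqrt d\,e^{-c\ell^2})$. The same contraction estimate, applied to root mean square norms, gives
$$\big(\mathbb E|\phi^{\mathbb T}(u)-\phi(u)|^2\big)^{1/2}\le d^{-10}e^{\theta|u-u_0|}.\tag{15}$$
Equation (8) also shows that $\phi^{\mathbb T}$ and its first derivatives have second moments $O(d)$.

**Proof of Lemma 14.** For any choice of one point per square,
$$\sup_v\frac1n\sum_jk(u_j-v)\le1+O(n^{-1/2}).$$
Jensen's inequality therefore gives
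$$\frac1n\sum_j|(k*y)(u_j)|^2\le\big(1+O(n^{-1/2})\big)\|y\|^2 .$$
For $n\ge n_0$, the objective in (9) is thus $(1-\delta)/2$-strongly convex in $y$. By (6), its Hessian in $(y,\xi,z)$ is bounded. Its minimum consequently has an $O(1)$-Lipschitz gradient.

The minimizer $\hat y$ lies in the span of the functions $k(u_j-\cdot)e_i$. Gradient descent computes it to negligible error in logarithmically many iterations, each using $O(n\ell^2)$ queries.

By the envelope theorem, the gradient of the model in $\xi$ is $-\ell^{-2}\hat y$. Likewise $\nabla W_\infty=-\ell^{-2}y_\infty$, where $y_\infty=-k*\nabla g(\phi^{\mathbb T})$. This gives the first bound. By (6), the gradient of a finite model in $z$ has second moment $O(\eta^2d/n)$.

By strong convexity, $\|\hat y-y_\infty\|$ is at most a constant times the norm of the gradient of the objective at $y_\infty$. That gradient has two parts.

The first part comes from replacing $g$ by $\hat g$. It is a sum of $bn\ell^2$ conditionally independent centered terms. By (3) and (6), its second moment is $O(\ell^2\eta d/n)$.

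The second part is the quadrature error
$$E(u)=\frac1n\sum_jk(u-u_j)\nabla g(\phi^{\mathbb T}(u_j))-\int_{\mathbb T}k(u-v)\nabla g(\phi^{\mathbb T}(v))\,dv .$$

*Random points.* The errors from different squares are conditionally independent and centered. Regard the integrand as an $L^2(\mathbb T)$-valued function of $v$. Its derivative has second moment $O(d)$, so its expected variance within a square is $O(d/n)$. Thus $\mathbb E\|E\|^2\lesssim\ell^2d/n^2$. Since $\eta\lesssim1/n$, the bound for $W_n$ follows.

*The lattice.* By (15), we may replace $\phi^{\mathbb T}$ by the plane field. Let $\Sigma$ be the trace of the spectral measure of $\nabla g(\phi)$. Its mass is $O(d)$. By Lemma 13(b) and (7),
$$\int|p|^{2m}\,\Sigma(dp)\le C_m\,d\,\eta^{-m}.$$
By Poisson summation, the quadrature error of a plane wave of frequency $p$ is at most
$$\sum_{q\in\sqrt n\,\mathbb Z^2\setminus\{0\}}e^{-\pi|p+q|^2/2}.$$
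This sum is always $O(1)$, and it is $O(e^{-cn})$ when $|p|\le\sqrt n/2$. For $n=n_*$, take a fixed $m\ge10/\nu$. Then
$$\mathbb E|E(u)|^2\lesssim de^{-cn_*}+d(\eta n_*)^{-m}+d^{-20}\lesssim d^{-9}.\tag{16}$$
The bound for $W_{*,b}$ follows. $\square$

**Proof of Lemma 15.** Replace $g$ by $tg$ in $W_\infty$ and differentiate in $t$. The derivative is the spatial average of $g$ along the minimizing field. By (1), (15) and Lemma 13(a),
$$\mathbb EW_\infty=F(g)+O(d^{-9}).$$

Write $n=n_*$, and let $\bar S$ be the lattice objective with $g$ in place of $\hat g$. Stationarity gives $\mathbb E\bar S(y_\infty)=\mathbb ES_\infty(y_\infty)$. Strong convexity gives $0\le\bar S(y_\infty)-\min\bar S\lesssim\|E\|^2$. By (16),
$$\ell^{-2}\,\mathbb E\min\bar S=F(g)+O(d^{-9}).\tag{17}$$

Now fix $\xi$ and work in the finite span above. Let $\bar y$ minimize $\bar S$. The objective of $W_{*,b}$ is $\bar S+\sum_j\varepsilon_j$, where the $bn\ell^2$ functions $\varepsilon_j$ are independent and centered. Each depends on one Gaussian $z_j$ and has Hessian $O(1/n)$. Put
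$$\omega=\sum_j\nabla\varepsilon_j(\bar y),\qquad M(\omega)=\min_y\big\{\bar S(y)+\langle\omega,y-\bar y\rangle\big\}.$$
By (3) and (6), $\mathbb E\|\omega\|^2=\tilde O(\eta d/n)$.

*Step 1: linearizing the noise.* Let
$$r_j(y)=\varepsilon_j(y)-\varepsilon_j(\bar y)-\langle\nabla\varepsilon_j(\bar y),y-\bar y\rangle .$$
Then $\|\nabla r_j(y)\|\lesssim\|y-\bar y\|/n$. Let $y'$ minimize the noisy objective, and let $y''$ be the minimizer defining $M(\omega)$. We have
$$\sum_jr_j(y')\le\ell^2W_{*,b}-M(\omega)-\sum_j\varepsilon_j(\bar y)\le\sum_jr_j(y'').$$

Both minimizers are within $O(\|\omega\|)$ of $\bar y$. By (6) and strong convexity, replacing $z_j$ by an independent copy moves either minimizer by $O(\sqrt{\eta d}/n)$ in root mean square. At the new minimizer, $r_j$ has mean zero. By Cauchy–Schwarz, the expectation of either outer sum has absolute value
$$\tilde O\Big(n\cdot\frac1n\sqrt{\frac{\eta d}n}\cdot\frac{\sqrt{\eta d}}n\Big)=\tilde O\big(\eta d/n^{3/2}\big).$$

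*Step 2: expanding $M$.* We have $M(0)=\min\bar S$, $\nabla M(0)=0$ and $\nabla^2M(\omega)=-(\nabla^2\bar S(y''))^{-1}$. By (7) and the resolvent identity,
$$\|\nabla^2M(\omega)-\nabla^2M(0)\|_F=\tilde O\big(\eta^{-1/2}\|\omega\|\big).$$
Introduce the Stein kernel
$$\Theta=\int_0^\infty e^{-t}(P_t\nabla_z\omega)(\nabla_z\omega)^{\mathsf T}dt .$$
It satisfies $\mathbb E\Theta=\operatorname{Cov}\omega$. Each block $\nabla_{z_j}\omega$ has rank at most $d$ and norm $O(\sqrt\eta/n)$. Hence $\|\Theta\|_F=\tilde O(\eta\sqrt d/n)$.

Apply (2) to $M(\omega)-M(0)=\int_0^1\langle\omega,\nabla M(t\omega)\rangle\,dt$. This gives
$$\mathbb EM(\omega)-M(0)=\int_0^1t\,\mathbb E\langle\Theta,\nabla^2M(t\omega)\rangle_F\,dt=\tfrac12\langle\operatorname{Cov}\omega,\nabla^2M(0)\rangle_F+\tilde O\big(\eta d/n^{3/2}\big).$$

All these bounds are uniform in $\xi$. The function $M$ does not depend on $b$, and $\operatorname{Cov}\omega$ is exactly proportional to $1/b$. The covariance term therefore cancels in $2W_{*,2}-W_{*,1}$. Averaging over $\xi$ and using (17) completes the proof. $\square$
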